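# How Explosive Can a Stationary Quasi-Likelihood Model Be? Sharp Coefficient Bounds for Bounded and Mixed Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed time series quasi-likelihood (MixTSQL) models specify a conditional mean and variance and leave the conditional distribution free. Their asymptotic theory assumes stationarity. We ask which coefficients are compatible with this assumption, for a bounded component whose mean is logit-linear in its own $r$ lagged logits. For every intercept and every dispersion in $(0,1)$, the values of the first autoregressive coefficient for which some stationary solution exists form exactly the interval $(-r^2,r^2)$. For a causal linear autoregression the interval is $(-r,r)$. The sharp bounds at all lags are coefficients of a Chebyshev polynomial, and the largest attainable modulus of a characteristic root is of order $r^2$. For two lags we determine the stationarity region up to a null set. It consists of the classical triangle and infinitely many explosive lobes. The solutions we construct are geometrically ergodic and have positive conditional densities, and the quasi-likelihood estimator of the bounded component is asymptotically normal for them. A count component driven by the bounded one can be added if it is not underdispersed and its positive autoregressive coefficients sum to less than one.

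## 1 Introduction

Proportions and other bounded measurements are often recorded together with counts. A recent example is the weekly Covid-19 viral load and mortality in São Paulo, analyzed by Wu et al. (2026). For these data they introduced the MixTSQL model which, following Wedderburn (1974), prescribes two conditional moments and nothing else. Their consistency theorem assumes that the process is stationary and ergodic (their Assumption A2), and no condition on the coefficients is given under which this can hold.

In a parametric model, stationarity is a question about one Markov chain. Here each coefficient vector describes infinitely many processes, so there is a prior question: *for which coefficients is at least one of them stationary?* The answer is the parameter space that the stationarity assumption implicitly defines. Since the logit of the mean is linear in past logits, one would expect the causal region of a linear autoregression. We show that the set is much larger, and we find its exact extent at every lag.

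Earlier stability results for such series concern given conditional distributions. Debaly and Truquet (2023) treat mixed data under a contraction condition. Contraction is also used for bounded data by Gorgi and Koopman (2023) and Barreto-Souza (2026). Zheng et al. (2015) work under root conditions in a different model, in which the mean of the logit, rather than the logit of the mean, is autoregressive. Pumi et al. (2021) discuss the difficulty of the problem for the beta autoregression of Rocha and Cribari-Neto (2009). Stationarity at or beyond a unit root is known in other settings, such as autoregressions with ARCH errors (Borkovec and Klüppelberg, 2001) and softplus count models (Lu and Zhu, 2026). We know of no earlier description of the stationarity region over all distributions allowed by a mean-variance specification.

Our contributions concern a bounded component whose mean depends on its own lags only, as in the São Paulo analysis.

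- We link the existence of stationary solutions to a deterministic control problem, in which the linear predictor may be amplified but not attenuated. If this problem can be stabilized, a geometrically ergodic solution exists.
- We prove a frequency-domain condition that every stationary solution must satisfy. It needs no Markov property, density, or moments of the logits.
- We deduce the best possible bound on each coefficient, in every order. With six lags the bounds are $36, 420, 1792, 3456, 3072, 1024$, against $6,15,20,15,6,1$ for a causal linear autoregression.
- We give an explicit stationarity threshold for two lags. We also show that explosive roots are compatible with standard asymptotics, although they force power tails on the odds.

Several tools come from control and approximation theory. Our Lyapunov function is a variant of those used for switched systems (Jungers and Mason, 2017). The frequency condition is a circle criterion, in the indefinite form studied by Miranda-Villatoro et al. (2018). The two-lag threshold uses the joint spectral radius of a pair containing a rank-one matrix (Dai, 2011). The bounds rest on V. Markov's inequality (Rivlin, 1990), after the rotation of zeros familiar from minimum modulus theorems. Extremal polynomials enter a different stabilization problem in Dmitrishin et al. (2018).

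Section 2 describes the model and the mechanism behind the results. Section 3 contains the main theorems, Section 4 their statistical consequences, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Model description

Let $Y_{1t}\in(0,1)$ and $Y_{2t}\in\{0,1,\ldots\}$ be conditionally independent given the past $\mathcal F_{t-1}$, with conditional means $\mu_{1t}$ and $\mu_{2t}$. Write $X_t=\operatorname{logit}Y_{1t}$, and let $\sigma$ be the inverse of the logit. The model fitted by Wu et al. (2026, Section 5) is

$$
\nu_t\equiv\operatorname{logit}\mu_{1t}=\beta_0+\sum_{i=1}^r\beta_iX_{t-i},\qquad \operatorname{Var}(Y_{1t}\mid\mathcal F_{t-1})=\phi_1\mu_{1t}(1-\mu_{1t}),\tag{1}
$$

$$
\log\mu_{2t}=\delta_0+\sum_{i=1}^p\delta_i\log(1+Y_{2,t-i})+\sum_{l=1}^k\gamma_lX_{t-l},\qquad \operatorname{Var}(Y_{2t}\mid\mathcal F_{t-1})=\phi_2\mu_{2t}.\tag{2}
$$

Throughout, $\beta_0\in\mathbb R$ and $\phi_1\in(0,1)$ are fixed and arbitrary.

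**Definition 2.1.** The *stationarity region* $\mathcal S_r$ is the set of $\beta=(\beta_1,\ldots,\beta_r)^\top$ for which some strictly stationary $(0,1)$-valued process satisfies (1) with respect to its own past.

By the tower property, a stationary solution of (1)–(2) can exist only if $\beta\in\mathcal S_r$.

Put $x_t=(X_t,\ldots,X_{t-r+1})^\top$ and $b(z)=\sum_{i=1}^r\beta_iz^i$. For a *gain* $a\ge1$, define the matrix $A_a$ by

$$A_a(v_1,\ldots,v_r)^\top=(a\,\beta^\top v,\ v_1,\ldots,v_{r-1})^\top .$$

Then $A=A_1$ is the companion matrix. Its nonzero eigenvalues are the reciprocals of the zeros of $1-b$. We denote its spectral radius by $R$ and call $\beta$ *explosive* if $R>1$.

Gains arise as follows. Suppose that $\nu_t$ is very negative. By Markov's inequality, $X_t$ is unlikely to be much larger than $\nu_t$. It can, however, be much smaller with probability close to one, because a rare moderate value of $Y_{1t}$ can supply both the mean and the variance. The case of large positive $\nu_t$ is symmetric. Far from the origin, then, the two moments allow $X_t\approx a\nu_t$ for any $a\ge1$.

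Amplification can stabilize. Take $\beta=(3,-2.5)^\top$, for which $R\approx1.58$, and ignore the intercept. If $X_{t-1}=qX_{t-2}$, the predictor equals $(3-2.5/q)X_{t-1}$. For every $q>5/6$ we have $0<3-2.5/q<q$. A large ratio $q$ can therefore be lowered gradually to $0.9$ and held there, using only gains above one. The path then decays geometrically.

## 3 Stationary MixTSQL models

### 3.1 Existence

We use two assumptions.

- **D1.** For every $x\in\mathbb R^r$, the infimum of $\|A_{a_n}\cdots A_{a_1}x\|$ over $n\ge1$ and $a_1,\ldots,a_n\ge1$ is zero.
- **D2.** $\phi_2\ge1$ and $\sum_{i=1}^p\max(\delta_i,0)<1$.

**Theorem 3.1.** *Under D1, $\beta\in\mathcal S_r$. The solution can be chosen so that $\{x_t\}$ is a geometrically ergodic Markov chain, $Y_{1t}$ has a positive conditional density on $(0,1)$, and $Ee^{c|X_t|}<\infty$ for some $c>0$. If D2 also holds, this solution extends to a stationary and ergodic solution of (1)–(2), for all $\delta_0,\gamma_1,\ldots,\gamma_k$.*

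The conditional law in this construction may depend on the last $r$ observations through more than $\mu_{1t}$, as the specification permits.

**Proposition 3.2.** *Assumption D1 holds if $R<1$. It also holds if $\beta_1\ne0$ and $0<b(z)<1$ for all $z\in(0,1]$, or for all $z\in[-1,0)$.*

### 3.2 Non-existence

**Theorem 3.3.** *If $\beta\in\mathcal S_r$, then*
$$\min_{|z|=\varrho}|1-2b(z)|\le1\qquad\text{for every }\varrho\in[0,1].$$

The next result covers further cases with a dominant real root. Let $\psi_n$ be the impulse responses, defined by $\sum_{n\ge0}\psi_nz^n=1/\{1-b(z)\}$.

**Proposition 3.4.** *Suppose that $R>1$, that $A$ has only one eigenvalue $\lambda$ of modulus $R$ (possibly multiple), and that $\lambda^{-n}\psi_n\ge0$ for all $n$. Then $\beta\notin\mathcal S_r$.*

### 3.3 Sharp coefficient bounds

Let $T_r$ be the Chebyshev polynomial of degree $r$. Define $B_{r,j}$ by

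$$\frac{T_r(1+2y)-1}{2}=\sum_{j=1}^rB_{r,j}\,y^j,\qquad\text{that is,}\qquad B_{r,j}=2^{2j-1}\frac{r}{r+j}\binom{r+j}{2j}.$$

In particular $B_{r,1}=r^2$ and $B_{r,r}=4^{r-1}$.

**Theorem 3.5.** *Let $r\ge1$.*

1. *Every $\beta\in\mathcal S_r$ satisfies $|\beta_j|<B_{r,j}$ for $j=1,\ldots,r$.*
2. *All these bounds are approached simultaneously by vectors satisfying D1. Moreover, every number in $(-r^2,r^2)$ is the first coordinate of such a vector.*
3. *The largest attainable root modulus satisfies*
$$0.4\,r^2<\frac1{\sin^2\{\pi/(2r)\}}\le\sup_{\beta\in\mathcal S_r}R\le\frac1{\sinh^2\{\operatorname{arsinh}(1)/r\}}<1.29\,r^2 .$$

Thus $\mathcal S_1=(-1,1)$, and explosive stationary models exist in every order $r\ge2$.

### 3.4 The region for two lags

If $\beta_1^2+4\beta_2\ge0$, set $\rho(\beta)=R$. Otherwise write $\beta_1=2R\cos\omega$ and $\beta_2=-R^2$ with $\omega\in(0,\pi)$, and set

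$$\rho(\beta)=\frac R{M(\omega)},\qquad M(\omega)=\sup_{n\ge1}\left|\frac{\sin\{(n+1)\omega\}}{\sin\omega}\right|^{1/n}\ge1 .$$

**Theorem 3.6.** *Let $r=2$. If $\rho(\beta)<1$, then D1 holds and $\beta\in\mathcal S_2$. If $\rho(\beta)>1$, then $\beta\notin\mathcal S_2$.*

The remaining set $\{\rho=1\}$ has Lebesgue measure zero.

**Remark 3.7.** The term $n=1$ shows that $\mathcal S_2$ contains the set $\beta_1^2/4<-\beta_2<|\beta_1|$, which reaches out to the points $(\pm4,-4)$.

We have $M(\omega)=1$ exactly when $\sin\omega$ is the largest of the numbers $|\sin n\omega|$. For $\omega\le\pi/2$, this means $\omega=\pi/2$ or $\omega=j\pi/(2j+1)$ for some $j\ge1$. Hence the region extends beyond the base $\beta_2=-1$ of the classical triangle everywhere except at $\beta_1=0$ and $\beta_1=\pm2\cos\{j\pi/(2j+1)\}$. These points separate infinitely many explosive lobes.

## 4 Statistical consequences

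Explosive coefficients are estimated in the usual way. Let $\theta=(\beta_0,\beta^\top)^\top$ and $D_t=(1,x_{t-1}^\top)^\top$. Let $\widehat\theta$ maximize the quasi-log-likelihood $\sum_{t\le n}\{Y_{1t}\theta^\top D_t-\log(1+e^{\theta^\top D_t})\}$.

**Proposition 4.1.** *For the solution in Theorem 3.1, $\sqrt n(\widehat\theta-\theta)\to N(0,\phi_1J^{-1})$ in distribution, where $J=E\{\mu_{1t}(1-\mu_{1t})D_tD_t^\top\}$.*

An explosive estimate is therefore not in itself evidence against stationarity. What an explosive root does restrict is the tail of the odds.

**Proposition 4.2.** *If $R>1$, every stationary solution of (1) has $Ee^{c|X_t|}=\infty$ for all $c>\|\beta\|_1/(R-1)$.*

Finally, the coefficients alone can make stationarity possible but cannot guarantee it.

**Proposition 4.3.** *For every $\beta\ne0$, there is a Markov transition law satisfying (1), with positive density, that has no stationary distribution.*

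For the São Paulo data, the estimates of Wu et al. (2026) have $\sum|\beta_i|=0.935$, so that $R<1$, and $\sum\max(\delta_i,0)=0.801$. By Theorem 3.1, their Assumption A2 can be satisfied at these estimates whenever $\phi_2\ge1$. By Proposition 4.3, it can also fail with the same two conditional moments. This bears on their pseudo-parametric bootstrap, which simulates from any law matching those moments: such a law need not have a stationary regime.

## 5 Concluding remarks

For the bounded component of the MixTSQL model, the parameter space implied by stationarity is much larger than the causal region. Its extent at each lag is a Chebyshev coefficient.

Several questions remain. For $r\ge3$ we have sharp bounds but not the whole region, and we do not know whether $\mathcal S_r$ lies in the closure of the set defined by D1. We have not classified the set $\{\rho=1\}$ for two lags. Feedback from the counts into (1) is not covered. Neither is existence within a prescribed family such as the beta or Bessel laws, although our non-existence results apply to every such family.

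## Supplementary Material

Positive constants $c$ and $C$ may change from line to line. A *path* is a sequence of states $x_n=(X_n,\ldots,X_{n-r+1})^\top$. Along a path we write $\ell_n=\beta^\top x_{n-1}$, so that
$$x_n=Ax_{n-1}+(X_n-\ell_n)e_1 .$$
Left and right eigenvectors of a companion matrix have nonzero first coordinate when the eigenvalue is nonzero. We normalize left eigenvectors $\zeta$ by $\zeta_1=1$.

### S.1 Proof of Theorem 3.1

**Lemma S.1.** *For each $a\ge1$ there is a Borel family of densities $\Lambda_{a,\nu}$, $\nu\in\mathbb R$, on $(0,1)$ with the following properties, where $\mu=\sigma(\nu)$.*

- *The mean is $\mu$ and the variance is $\phi_1\mu(1-\mu)$.*
- *The density is at least $\eta_0\mu(1-\mu)$, for a constant $\eta_0>0$.*
- *If $Y\sim\Lambda_{a,\nu}$, then $E\exp\{|\operatorname{logit}Y-a\nu|/(2a)\}$ is bounded in $\nu$.*

*Proof.* By the reflection $Y\mapsto1-Y$, we may assume $\nu\le0$. Given the mean, the variance condition is equivalent to $E\{Y(1-Y)\}=(1-\phi_1)\mu(1-\mu)$.

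With probability $\eta=\eta_0\mu(1-\mu)$, draw $Y$ uniformly on $(0,1)$. The remaining component must then have mean $\mu'$ and dispersion $\phi'$ given by
$$\mu'=\frac{\mu-\eta/2}{1-\eta},\qquad(1-\phi')\mu'(1-\mu')=\frac{(1-\phi_1)\mu(1-\mu)-\eta/6}{1-\eta}.$$
As $\eta_0\to0$, we have $\mu'/\mu\to1$ and $\phi'\to\phi_1$ uniformly in $\mu\le1/2$. Fix $\eta_0$ so that $\mu/2\le\mu'\le\mu$ and $\phi_1/2\le\phi'\le\bar\phi\equiv(1+\phi_1)/2$.

Let $d=1-\bar\phi^{1/2}$, let $U$ be uniform on $(1/4,1/2)$, and put
$$y_0=Ud\,\sigma(a\nu),\qquad y_1=\mu'+\frac{\phi'\mu'(1-\mu')}{\mu'-y_0}.$$
Since $0<y_0\le d\mu'$, we have $\phi_1/2\le y_1\le1-d/2$. Given $U$, use the law on $\{y_0,y_1\}$ with mean $\mu'$. Its variance is $(\mu'-y_0)(y_1-\mu')=\phi'\mu'(1-\mu')$, and its mass at $y_1$ is at most $\mu'/y_1\le2e^{-|\nu|}/\phi_1$. Both points are smooth functions of $U$ with nonzero derivative, so the mixture has a density.

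Finally, $\operatorname{logit}y_0-a\nu$ and $\operatorname{logit}y_1$ are bounded. The point $y_1$ and the uniform component each have probability $O(e^{-|\nu|})$, so each contributes $O(e^{-|\nu|/2})$ to the exponential moment. ∎

*A Lyapunov function.* Deleting trailing zero coefficients preserves D1, so assume $\beta_r\neq0$. Then every $A_a$ is invertible. (If $\beta=0$, take $r=1$, $H(x)=|x|$ and gain one below.)

By D1 and compactness of the unit sphere, there are a finite set $\mathcal A$ of gains and an integer $N$ with the following property. Every $x$ satisfies $\|A_{a_n}\cdots A_{a_1}x\|\le\|x\|/2$ for some $1\le n\le N$ and $a_i\in\mathcal A$. Put $\kappa=2^{-1/N}$ and
$$H(x)=\min_{0\le n<N}\ \min_{a_1,\ldots,a_n\in\mathcal A}\kappa^{-n}\|A_{a_n}\cdots A_{a_1}x\| .$$
The function $H$ is Lipschitz, and $c\|x\|\le H(x)\le\|x\|$.

The term $n=0$ is at least as large as some term with $1\le n\le N$. Hence $H(x)$ is at least the minimum over $1\le n\le N$. The first gain of a minimizing product then satisfies $H(A_ax)\le\kappa H(x)$. Let $a(x)$ be the smallest gain in $\mathcal A$ with this property.

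*The bounded component.* Draw $Y_{1t}$ from $\Lambda_{a(x_{t-1}),\nu_t}$. Then (1) holds, and
$$x_t=A_{a(x_{t-1})}x_{t-1}+\varepsilon_te_1,\tag{3}$$
where $|\varepsilon_t|$ has a uniformly bounded conditional exponential moment. Therefore $H(x_t)\le\kappa H(x_{t-1})+C|\varepsilon_t|$. For small $c$, the function $W=e^{cH}$ satisfies
$$E\{W(x_t)\mid x_{t-1}\}\le CW(x_{t-1})^\kappa\le\tfrac12W(x_{t-1})+C'.$$

By the density bound, for each $n\ge r$ the $n$-step transition density is bounded away from zero on compact sets. So the chain is irreducible and aperiodic, and compact sets are small. Such a chain is geometrically ergodic if it satisfies a geometric drift inequality for a function $W\ge1$ with compact sublevel sets, and its invariant law then integrates $W$ (Meyn and Tweedie, 2009, Theorems 15.0.1 and 14.3.7). This proves the first part.

*The count component.* Draw $Y_{2t}$, conditionally independently, from the Poisson or negative binomial law with the moments (2). Take as state the last $\max(r,k)$ logits and the last $p$ counts. A zero count has probability $e^{-c\mu_{2t}}$. So the minorization above persists, with all counts equal to zero, for $n\ge\max(r,k,p)$.

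Put $L_t=\log(1+Y_{2t})$. By Jensen's inequality,
$$E(L_t\mid\mathcal F_{t-1})\le C+\sum_i\max(\delta_i,0)L_{t-i}+\sum_l|\gamma_l||X_{t-l}|.$$
Also, (3) gives $E(|X_t|\mid\mathcal F_{t-1})\le CH(x_{t-1})+C$. Hence the vector
$$V_t=(H(x_t),|X_t|,\ldots,|X_{t-k+1}|,L_t,\ldots,L_{t-p+1})^\top$$
satisfies $E(V_t\mid\mathcal F_{t-1})\le\Gamma V_{t-1}+C\mathbf 1$, with $\Gamma$ nonnegative and block triangular. Its diagonal blocks are $\kappa$, a nilpotent shift, and the companion matrix of the numbers $\max(\delta_i,0)$.

By D2, the spectral radius of $\Gamma$ is smaller than some $\kappa'<1$. The function $1+\mathbf 1^\top\sum_{n\ge0}(\Gamma/\kappa')^nV_t$ then satisfies a geometric drift inequality and has compact sublevel sets. The same criterion completes the proof. ∎

### S.2 Proof of Proposition 3.2

If $R<1$, use unit gains. Assumption D1 is invariant under $\beta_i\mapsto(-1)^i\beta_i$, as is seen by replacing $X_n$ with $(-1)^nX_n$. So it remains to treat the case where $\beta_1>0$ and $0<b<1$ on $(0,1]$.

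By continuity, $0<b<1$ on $(0,z^*]$ for some $z^*>1$. Choose $z_*\in(0,1)$ so small that $0<\sum_{i\le n}\beta_iz_*^i<1$ for $n=1,\ldots,r$. Define
$$z_n=\min\{z_*+\epsilon\max(n-r,0),\ z^*\},\qquad w_0=1,\qquad w_n=w_{n-1}/z_n\quad(n\ge1),$$
and $w_n=0$ for $n<0$. Then $w_n\to0$, and for $n\ge1$,
$$\frac1{w_n}\sum_{i=1}^r\beta_iw_{n-i}=\sum_{i=1}^{\min(n,r)}\beta_i\,z_nz_{n-1}\cdots z_{n-i+1}.\tag{4}$$
For $n\le r$, this lies in $(0,1)$ by the choice of $z_*$. For $n>r$, it is within $C\epsilon$ of $b(z_n)$, which stays in a compact subset of $(0,1)$. So for small $\epsilon$, the ratio (4) lies in $(0,1)$ for all $n\ge1$.

Now take any $x$. If $\beta^\top A^jx=0$ for all $0\le j<r$, then $A^rx=0$. Otherwise apply unit gains until the predictor is nonzero. Replacing $x$ by $-x$ if necessary, assume it is positive. Continue the path with the values $\tau w_0,\tau w_1,\ldots$, where $\tau$ is large.

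The first of these steps has gain at least one. At later steps, the ratio of the predictor to the new value is (4) plus an error. This error is $O(1/\tau)$ for $n<r$ and zero afterwards. For large $\tau$, all gains are therefore at least one, and the path tends to zero. ∎

### S.3 A lemma on stationary solutions

Put $K=|\beta_0|+2$.

**Lemma S.2.** *If $\beta\in\mathcal S_r$, there is a nonempty set $G\subset\mathbb R^r$ with the following properties.*

(a) *For each $x\in G$ there are $u_-<0<u_+$ with $Ax+(\beta_0+u_\pm)e_1\in G$.*

(b) *From each $x_0\in G$ there is a path with $\liminf\|x_n\|<\infty$ such that, for all $n\ge1$,*
$$\ell_n=s_nX_n+d_n,\qquad s_n\in[0,1],\qquad|d_n|\le Kn .$$

(c) *If $\zeta$ is a left eigenvector of $A$ with eigenvalue $|\lambda|>1$, then $|\zeta^\top x|$ is unbounded on $G$.*

*Proof.* For a stationary solution, let $\pi$ be the law of $x_0$ and $P$ a regular conditional law of $x_1$ given $x_0$. The Markov chain with kernel $P$ and initial law $\pi$ is stationary, whether or not the solution is Markov. So it tends to infinity with probability zero.

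Let $G_0$ be the set of $x$ such that $P(x,\cdot)$ shifts the state and has the moments (1), and the chain started at $x$ almost surely does not tend to infinity. By the tower property, $\pi(G_0)=1$. Put $G_{j+1}=\{x\in G_j:P(x,G_j)=1\}$ and $G=\bigcap_jG_j$. Then $\pi(G)=1$, and $P(x,G)=1$ for all $x\in G$.

(a) A nondegenerate law has mass on both sides of its mean.

(b) Suppose that $\ell_n\ge0$. Its distance from the segment between $0$ and $X_n$ exceeds $y>0$ only if $\ell_n>y$ and $X_n<\ell_n-y$. Markov's inequality for $1-Y_{1n}$ bounds the conditional probability of this event by
$$\frac{\sigma(-\beta_0-\ell_n)}{\sigma(y-\ell_n)}\le2e^{|\beta_0|-y}.$$
The case $\ell_n<0$ is symmetric. With $y=Kn$, these bounds sum to at most $2\sum_{n\ge1}e^{-2n}<1$. So the chain follows a path as in (b) with positive probability.

(c) A step in (a) changes $Z=\zeta^\top x-\beta_0/(1-\lambda)$ to $\lambda Z+u_\pm$. One of the two choices gives $|\lambda Z+u|^2\ge|\lambda Z|^2+u^2$. Iterate that choice. ∎

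### S.4 Proof of Theorem 3.3

Put $f=1-2b$. By continuity, it suffices to rule out that $|f|>1$ on a circle $|z|=\varrho\in(0,1)$. Suppose that this happens.

*Step 1: a quadratic form.* For small $\epsilon>0$, the function $|f(z)|^2-1-\epsilon\sum_{i=0}^r\varrho^{2i}$ is a positive, even trigonometric polynomial on the circle. By the Fejér–Riesz theorem, it equals $|h(z)|^2$ for a real polynomial $h$ of degree at most $r$.

Identify polynomials with their coefficient vectors. For $v=(v_0,\ldots,v_r)$, set
$$F(v)=(f\cdot v)^2-v_0^2-\epsilon\|v\|^2-(h\cdot v)^2 .$$
The symmetric matrix of $F$ satisfies $\sum F_{ij}z^i\bar z^j=0$ on the circle. Hence $\sum_iF_{i,i+j}\varrho^{2i}=0$ for each $j\ge0$. Define
$$Q_{ij}=-\sum_{m=0}^{\min(i,j)}\varrho^{-2m}F_{i-m,j-m}.$$
These entries vanish when $i=r$ or $j=r$, so $Q$ is a quadratic form on $\mathbb R^r$. By construction,
$$F(v)=\varrho^{-2}Q(v_1,\ldots,v_r)-Q(v_0,\ldots,v_{r-1}).$$
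Take $v=(X_n,x_{n-1})$, so that $f\cdot v=X_n-2\ell_n$. Along every path we obtain
$$Q(x_n)-\varrho^{-2}Q(x_{n-1})\ge4\ell_n(X_n-\ell_n)+\epsilon\left(X_n^2+\|x_{n-1}\|^2\right).\tag{5}$$

*Step 2: $Q$ is bounded above on $G$.* Along the path of Lemma S.2(b), we have $\ell_n(X_n-\ell_n)\ge-|d_n||X_n|-d_n^2$. So the right side of (5) is at least $-Cn^2$, and
$$\varrho^{2n}Q(x_n)\ge Q(x_0)-C\sum_{j\ge1}j^2\varrho^{2j}.$$
The left side tends to zero along a subsequence. Hence $Q(x_0)$ is bounded above by a constant that does not depend on $x_0\in G$.

*Step 3: $Q$ is unbounded above on $G$.* Two special cases of (5) are
$$Q(e_1)\ge\epsilon,\qquad Q(Ax)\ge\varrho^{-2}Q(x)+\epsilon\|x\|^2 .$$
They imply $\|A^ne_1\|^2\ge c\varrho^{-2n}$.

Use Lemma S.2(a) to build a random path in $G$,
$$\xi_n=A\xi_{n-1}+(\beta_0+u_n)e_1 .$$
Here $\xi_0$ is fixed, and $u_n$ takes the two values $u_\pm$ with weights that make its conditional mean zero. Each $\xi_n$ takes finitely many values. By orthogonality of martingale differences,
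$$E\|\xi_n\|^2\ge E(u_1^2)\,\|A^{n-1}e_1\|^2\ge c\varrho^{-2n}.$$
Since $Q(e_1)>0$,
$$EQ(\xi_n)\ge EQ(A\xi_{n-1}+\beta_0e_1)\ge\varrho^{-2}EQ(\xi_{n-1})+\tfrac\epsilon2E\|\xi_{n-1}\|^2-C .$$
The increments of $\varrho^{2n}EQ(\xi_n)$ are thus eventually bounded below by a positive constant. This contradicts Step 2. ∎

### S.5 Proof of Proposition 3.4

The eigenvalue $\lambda$ is real. A companion matrix has one Jordan block per eigenvalue. So $A^n=n^{m-1}\lambda^n\{v\zeta^\top+o(1)\}$, where $m$ is the multiplicity and $v$ is a right eigenvector. Since $\psi_n=e_1^\top A^ne_1$, for large $n$ we have
$$|\psi_n|\ge cR^n,\qquad e_1^\top A^nx=\psi_n\{\zeta^\top x+o(1)\},\qquad|\psi_{n-j}|\le C_0R^{-j}|\psi_n|\quad(1\le j\le n).$$

Suppose that $\beta\in\mathcal S_r$. By Lemma S.2(c), choose $x_0\in G$ with $|\zeta^\top x_0|\ge2+C_0K\sum_{j\ge1}jR^{-j}$. Let $\chi_n$ be the sign of $\lambda^n\zeta^\top x_0$. By the sign assumption on $\psi_n$, every path from $x_0$ satisfies
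$$\chi_n\ell_n=\chi_ne_1^\top A^nx_0+\sum_{j=1}^{n-1}|\psi_{n-j}|\,\chi_j(X_j-\ell_j).$$
Hence there is an $N$ such that, for all $n>N$,
$$\chi_j(X_j-\ell_j)\ge-Kj\ \text{ for all }j<n\quad\Longrightarrow\quad\chi_n\ell_n\ge|\psi_n|>Kn.\tag{6}$$

Take the first $N$ steps by Lemma S.2(a), choosing $\chi_ju_j>0$. These steps satisfy the hypothesis of (6). Continue from $x_N\in G$ along the path of Lemma S.2(b). On that path, $\chi_n\ell_n>Kn$ implies $\chi_ns_nX_n\ge\chi_n\ell_n-Kn>0$, and hence $\chi_n(X_n-\ell_n)\ge-Kn$.

By induction, $|\ell_n|\ge|\psi_n|$ for all $n>N$. So $\|x_n\|\to\infty$, contrary to Lemma S.2(b). ∎

### S.6 Proof of Theorem 3.5

*The bounds.* Let $\beta\in\mathcal S_r$. Write $f(z)=1-2b(z)=\prod_{i=1}^r(1-\alpha_iz)$, allowing $\alpha_i=0$, and put
$$g(y)=\prod_{i=1}^r(1-|\alpha_i|y)=\sum_jg_jy^j .$$
Then $2|\beta_j|\le|g_j|$ for $j\ge1$. By Theorem 3.3,
$$|g(y)|\le\min_{|z|=y}|f(z)|\le1\qquad(0\le y\le1).$$

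Interpolate $g$ at the nodes $y_i=\sin^2\{i\pi/(2r)\}$, $i=0,\ldots,r$. For $j\ge1$, the coefficient of $y^j$ in the $i$th Lagrange polynomial is nonzero and has sign $(-1)^{i+j}$. Since $T_r(1-2y_i)=(-1)^i$, it follows that $|g_j|\le2B_{r,j}$, with equality only if $g(y)=\pm T_r(1-2y)$. Hence $|\beta_j|\le B_{r,j}$.

*Strictness.* Suppose that $|\beta_j|=B_{r,j}$ for some $j$. As $g(0)=1$, we have $g(y)=T_r(1-2y)$. The numbers $|\alpha_i|$ are then distinct, so the $\alpha_i$ are real.

Moreover, $\min_{|z|=1}|f(z)|\le1=|g(1)|$. So for some $z$ on the unit circle, $|1-\alpha_iz|=|1-|\alpha_i||$ for every $i$. This forces the $\alpha_i$ to have a common sign. Therefore
$$1-b(z)=\tfrac12\{1+T_r(1\mp2z)\}.\tag{7}$$
The zeros of (7) are real and of one sign, and the smallest modulus among them is $\sin^2\{\pi/(2r)\}$. Since $1/(1-b)$ is a product of geometric series with ratios of that sign, $\lambda^{-n}\psi_n>0$ for the dominant eigenvalue $\lambda$. For $r\ge2$ we have $R>1$, and Proposition 3.4 gives a contradiction.

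For $r=1$, we must exclude $\beta_1=\pm1$. Here $\mu_{1t}=\Phi(Y_{1,t-1})$ for a Möbius map $\Phi$ of $(0,1)$.

- If $\beta_1=1$, then $\Phi(y)-y$ has constant sign.
- If $\beta_1=-1$, then $\Phi$ is a convex or concave involution, and Jensen's inequality applies to $E(Y_{1,t+1}\mid\mathcal F_{t-1})=E\{\Phi(Y_{1t})\mid\mathcal F_{t-1}\}$.

In both cases $\{Y_{1,2t}\}$ is a bounded submartingale or supermartingale, so it converges. Stationarity then gives $Y_{1,2}=Y_{1,0}$ almost surely. This contradicts the positive conditional variance, and part 1 follows.

*Sharpness.* For $\epsilon\in(0,1)$ and $\tau\in(0,1]$, take
$$b(z)=\tau\left[(1-\epsilon)\frac{1-T_r(1-2z)}2+\frac{\epsilon z}2\right].$$
Then $\beta_1>0$ and $0<b<1$ on $(0,1]$, so D1 holds by Proposition 3.2. With $\tau=1$ and $\epsilon\to0$, we get $|\beta_j|\to B_{r,j}$ for all $j$. As $\tau$ and $\epsilon$ vary, $\beta_1$ covers $(0,r^2)$. The polynomials $b(-z)$ and $b=0$ supply the other values. This proves part 2.

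*Roots.* With $\tau=1$ and $\epsilon\to0$, the polynomial $1-b$ converges to one of the polynomials (7). Continuity of zeros gives the lower bound in part 3.

For the upper bound, let $\lambda$ be an eigenvalue of modulus $R>0$. By part 1,
$$1=|b(1/\lambda)|\le\sum_jB_{r,j}R^{-j}=\sinh^2\{r\operatorname{arsinh}(R^{-1/2})\},$$
which rearranges to the stated bound. The numerical constants follow from $\sin y\le y\le\sinh y$. ∎

### S.7 Proof of Theorem 3.6

*Real roots.* If $R<1$, apply Proposition 3.2. Suppose that $R>1$.

If $\beta_1\ne0$, the eigenvalues $\lambda,\lambda'$ with $|\lambda|=R$ satisfy $-1<\lambda'/\lambda\le1$. Then $\lambda^{-n}\psi_n=\sum_{j=0}^n(\lambda'/\lambda)^j>0$, and Proposition 3.4 applies. If $\beta_1=0$, then $\beta_2>1$. So $|1-2\beta_2z^2|>1$ on the unit circle, and Theorem 3.3 applies.

*Complex roots.* We run the recursion backwards in time. For $s\in[0,1]$, let
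$$N_s=\begin{pmatrix}0&1\\ s/\beta_2&-\beta_1/\beta_2\end{pmatrix}.$$
Then $N_{1/a}=A_a^{-1}$, $N_0=N_1e_2e_2^\top$ and $N_s=sN_1+(1-s)N_0$. Also $\|N_1^n\|\le CR^{-n}$, and the Cayley–Hamilton recursion gives
$$e_2^\top N_1^ne_2=R^{-n}\,\frac{\sin\{(n+1)\omega\}}{\sin\omega}.\tag{8}$$
Note that $M(\omega)\ge1$, because $\sin n\omega$ does not tend to zero.

*The case $R>M(\omega)$.* A product of $n$ factors from $\{N_0,N_1\}$ is either $N_1^n$ or has the form
$$N_1^{n_0}e_2\,(e_2^\top N_1^{n_1}e_2)\cdots(e_2^\top N_1^{n_{j-1}}e_2)\,e_2^\top N_1^{n_j},\qquad\textstyle\sum_in_i=n .$$
By (8), its norm is at most $C\kappa^n$, where $\kappa=M(\omega)/R<1$. By convexity, the same bound holds for products of arbitrary $N_s$.

Suppose that $\beta\in\mathcal S_2$. The path of Lemma S.2(b) satisfies $x_{n-1}=N_{s_n}x_n+(d_n/\beta_2)e_2$. Therefore
$$\|x_0\|\le C\kappa^n\|x_n\|+C\sum_{j\ge1}j\kappa^{j}.$$
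Letting $n\to\infty$ along a bounded subsequence shows that $G$ is bounded. Since $R>1$, this contradicts Lemma S.2(c).

*The case $R<M(\omega)$.* We may assume that $R\ge1$. Then $\omega\ne\pi/2$, because $M(\pi/2)=1$. Choose $n$ for which (8) has modulus greater than one.

The eigenvalues of $N_1^{n-1}N_0$ are zero and the number (8). So for small $s>0$, the matrix $N_1^{n-1}N_s$ has a real eigenvalue of modulus greater than one. Its inverse $A_{1/s}A^{n-1}$ then has a real eigenvector $y$ with eigenvalue of modulus less than one. To obtain D1, it remains to steer an arbitrary $x\ne0$ onto the line spanned by $y$.

For $a$ in a small interval $[1,1+\epsilon]$, the eigenvalues of $A_a$ are $\sqrt aRe^{\pm i\omega(a)}$, where $\cos\omega(a)=\sqrt a\cos\omega$. In particular, $\omega(a)$ is not constant. If $y_\perp\ne0$ is orthogonal to $y$, then
$$y_\perp^\top A_a^mx=(\sqrt aR)^m\operatorname{Re}\{\vartheta(a)e^{im\omega(a)}\}$$
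for a continuous function $\vartheta$. This function has no zero, because $x$ and $A_ax$ are linearly independent. For large $m$, the argument of $\vartheta(a)e^{im\omega(a)}$ varies by more than $\pi$ on the interval. So the real part vanishes at some $a$, and $A_a^mx$ is a multiple of $y$. ∎

### S.8 Proofs for Section 4

*Proposition 4.1.* The vector $x_t$ has a density and moments of all orders, so $J$ is finite and positive definite. At $\theta+h/\sqrt n$, the increment of the quasi-log-likelihood is
$$\frac{h^\top}{\sqrt n}\sum_t(Y_{1t}-\mu_{1t})D_t-\frac12h^\top Jh+o_p(1).$$
This follows from the ergodic theorem, since the cubic remainder is $O(n^{-3/2}\sum_t\|D_t\|^3)$. The summands of the linear term are stationary ergodic martingale differences with covariance $\phi_1J$, so their normalized sum is asymptotically normal. For concave criteria, such a pointwise expansion implies that the maximizer in $h$ equals $J^{-1}$ times the normalized sum, up to $o_p(1)$ (Hjort and Pollard, 1993). ∎

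*Proposition 4.2.* Suppose that $Ee^{c|X_t|}<\infty$, and put $q=c/\|\beta\|_1$. By convexity, $Ee^{q|\nu_t|}<\infty$.

Take an eigenvalue $\lambda$ of modulus $R$, and let $Z_t=\zeta^\top x_t-\beta_0/(1-\lambda)$. Then $Z_t=\lambda Z_{t-1}+(X_t-\nu_t)$. For at least one of the two signs of $X_t-\nu_t$, determined by the past, we have $|Z_t|\ge R|Z_{t-1}|$. Each sign has conditional probability at least
$$\tfrac12E(|Y_{1t}-\mu_{1t}|\mid\mathcal F_{t-1})\ge\tfrac12\phi_1\mu_{1t}(1-\mu_{1t})\ge\tfrac18\phi_1e^{-|\nu_t|}.$$
Let $S(y)=\Pr(|Z_t|\ge y)$. By stationarity and Hölder's inequality,
$$S(Ry)\ge\tfrac18\phi_1E\left(e^{-|\nu_t|};\,|Z_{t-1}|\ge y\right)\ge c'S(y)^{1+1/q}.$$
Choose $y_0>0$ with $S(y_0)>0$. Iteration gives $-\log S(R^ny_0)=O\{(1+1/q)^n\}$. But $|Z_t|$ has a finite exponential moment, so $-\log S(R^ny_0)\ge c''R^n-C$. Hence $R\le1+1/q$, that is, $c\le\|\beta\|_1/(R-1)$. ∎

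*Proposition 4.3.* The characteristic polynomial of $A_a$ has coefficients $-a\beta_j$. So for large $a$, this matrix has an eigenvalue $\lambda$ with $|\lambda|>1$. Let $\zeta$ be the corresponding left eigenvector, and draw $Y_{1t}$ from $\Lambda_{a,\nu_t}$ with this fixed gain.

As in (3), $\zeta^\top x_t=\lambda\zeta^\top x_{t-1}+\varepsilon_t$, with $E(|\varepsilon_t|\mid\mathcal F_{t-1})\le C$. If the chain were stationary, then $\lambda^{-t}\zeta^\top x_t\to0$ in probability, and so $\zeta^\top x_0=-\sum_{t\ge1}\lambda^{-t}\varepsilon_t$. Conditioning on $x_0$ gives $|\zeta^\top x_0|\le C/(|\lambda|-1)$ almost surely. This is impossible, since a stationary law would have a positive density on $\mathbb R^r$. ∎
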